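\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\QC}{QC}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Rev}{Rev}

\title{Learning Reserve Prices with Latent Values and the Winner's Curse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many first-price auctions a seller must run to find an $\eps$-optimal reserve price when she observes \emph{only} the selling price and knows almost nothing about the bidders. This is a central instance of the threshold learning problem of Zhang et al., whose general rates are $\tilde\Theta(\eps^{-3})$ queries and $\Theta(T^{2/3})$ regret. We work in the general symmetric model of Milgrom and Weber, with affiliated signals, interdependent values and risk aversion. All of these, and the number of bidders, are \emph{unknown}. Assuming bounded dependence between signals and a smooth utility for money, we prove that the query complexity is $\tilde\Theta(\eps^{-5/2})$ and the minimax regret is $\tilde\Theta(T^{3/5})$. The revenue curve need not be smooth or unimodal. We also identify the hard markets. For risk-neutral bidders whose winner's curse has relative size $\Delta\gtrsim\eps$, and under a growth condition on the value distribution, the query complexity is $\tilde\Theta(\min\{\Delta\eps^{-3},\Delta^{-1}\eps^{-2}\})$. Thus $\tilde O(\eps^{-2})$ queries suffice both for private values and for strongly common values, and the worst case is a small curse, of size $\sqrt\eps$.
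\end{abstract}

\section{Introduction}
A reserve price in a first-price auction changes both who bids and how much they bid. Zhang et al.~\cite{zhang} abstracted this as the problem of learning a threshold $\gamma$ against a latent value $v$, with an unknown reward $g(\gamma,v)$ that is collected only if $v\ge\gamma$. For monotone Lipschitz rewards they showed that the query complexity is $\tilde\Theta(\eps^{-3})$. Their lower bound uses $g(\gamma,v)=\gamma$, which is a posted price. It leaves open the complexity of the first-price auction itself, the example that motivates letting $g$ depend on both arguments.

The usual way to exploit equilibrium play is to recover values from bids and then compute the best reserve. This requires a model of the bidders that a seller rarely has:
\begin{itemize}
\item Bidders' information may be correlated, so the competition that a bidder expects depends on what she knows.
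\item Values may be interdependent, so winning is bad news about the item. This is the \emph{winner's curse}.
\item Bidders may be risk averse, to an unknown degree.
\end{itemize}
With any one of these features, the prices at a single reserve no longer identify the market \cite{athey,laffont,gpv09}. We ask how much equilibrium play helps a seller who faces all three.

\subsection{Our Model and Contribution}
\paragraph{The model in brief}
In each query the seller announces a reserve, fresh bidders play the symmetric equilibrium of the Milgrom--Weber model \cite{mw}, and the seller sees her revenue. She knows one constant $\kappa$, which bounds the dependence between signals and the derivatives of the utility function. She does not know the number of bidders, the signal distribution, the value function or the utility function.

\paragraph{Our contributions}
Our main result is that the query complexity is $\tilde\Theta(\eps^{-5/2})$, uniformly in the number of bidders. The algorithm estimates the revenue of about $1/\eps$ reserves to accuracy $\eps$, although it tries each of them only about $\eps^{-3/2}$ times on average. It never fits a model of the bidders. Instead it uses the fact that the reserve enters the equilibrium only as the initial condition of a differential equation. As a result, the \emph{largest} price seen at a reserve reveals how to interpolate its price distribution between those of two neighboring reserves. Counting the \emph{smallest} prices then locates the censoring point.

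The matching lower bound holds for two risk-neutral bidders with independent signals. It perturbs the decision to enter while leaving the bidding equation unchanged, which is possible only with interdependent values. We then show that the difficulty is not monotone in the size $\Delta$ of the winner's curse: it rises until $\Delta=\sqrt\eps$ and falls afterwards. Finally, we turn these results into tight regret bounds. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering
\caption{Query complexity and regret. The first row is from \cite{zhang}. The third row is for $54\eps\le\Delta\le1/10$ and $T^{-1/2}\le\Delta\le1/10$, respectively.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Class & Query complexity & Regret\\ \hline
Monotone Lipschitz rewards & $\tilde\Theta(\eps^{-3})$ & $\Theta(T^{2/3})$\\ \hline
First-price auctions, $\cM$ & $\tilde\Theta(\eps^{-5/2})$ & $\tilde\Theta(T^{3/5})$\\
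Curse of size $\Delta$, $\cM_\Delta$ & $\tilde\Theta(\min\{\Delta\eps^{-3},\Delta^{-1}\eps^{-2}\})$ & $\tilde\Theta(\min\{\Delta^{1/3}T^{2/3},\sqrt{T/\Delta}\})$\\
No curse, $\cM_0$ & $\tilde O(\eps^{-2})$ & $\tilde O(\sqrt T)$\\ \hline
\end{tabular}
\end{table}

The upper bounds use exact equilibrium play and exactly observed prices. Our regret bounds are for a fixed market, whereas the $T^{2/3}$ bound of \cite{zhang} also allows the market to change adversarially. We have not optimized logarithmic factors or the dependence on $\kappa$.

\subsection{Related Works}
The closest work is \cite{zhang}, whose protocol we use. To our knowledge, its general bounds were the best available for the Milgrom--Weber model. The same rates are tight for posted prices \cite{kl,leme}. For second-price auctions with i.i.d.\ private values, $\tilde O(\sqrt T)$ regret is possible \cite{cgm}. For first-price auctions, \cite{feng} gives gradient methods, which search for a local optimum. The rate $T^{3/5}$ also arises in pricing with twice differentiable demand \cite{wang}. Its origin here is different: our hard revenue curves have spikes of width and height $\Theta(\eps)$.

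For independent private values, one can invert bids \cite{gpv00,cdiz} and estimate revenue under other reserves \cite{af} or other rank-based auctions \cite{chn}. For affiliated interdependent values, bids at one reserve give bounds on counterfactual revenue \cite{tang}. These works study data from a given auction, while our seller chooses the reserves.

Two of our ingredients have precedents in econometrics. Extreme bids converge at rate $1/m$, which is used for parametric auction models in \cite{dp,hp}. Bids just above the reserve reflect the winner's curse, which underlies tests for common values \cite{hpp,hs}. Our lower bound hides a bump on a revenue plateau as in \cite{kl,zhang}, and our online algorithm is successive elimination \cite{emm}.

\section{Model}\label{sec:model}
Fix a constant $\kappa\ge5$. All implicit constants depend only on $\kappa$. The notation $\tilde O$ hides polylogarithmic factors in $1/\eps$, $1/\delta$ and $T$.

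There are $n\ge2$ bidders with signals $S\in[0,1]^n$. The joint density $f$ is symmetric, positive, continuous and \emph{affiliated}, meaning $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Bidder 1 has value $V=V(S)\in[0,1]$, and the other bidders are symmetric to her. The function $V$ is continuous and nondecreasing, with $V(0)=0$. It is strictly increasing in $S_1$ and symmetric in the other signals. Winning at price $b$ gives utility $\psi(V-b)$ and losing gives $0$, where $\psi\in C^3[-1,1]$ is concave and $\psi(0)=0$. Bidders are \emph{risk neutral} if $\psi(x)=x$.

\begin{definition}[markets]
The class $\cM$ consists of all such $(n,f,V,\psi)$ for which changing one coordinate changes $f$ by a factor of at most $\kappa$, and $1/\kappa\le\psi'\le\kappa$ and $|\psi''|,|\psi'''|\le\kappa$.
\end{definition}

Let $Y=\max_{j\ge2}S_j$. Let $\rho(y\mid s)$ be the ratio of the density to the CDF of $Y$ at $y$, given $S_1=s$. The \emph{entry value} $w(s)$ and the \emph{pivotal value} $p(s)$ are defined by
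\[
\E[\psi(V-w(s))\mid S_1=s,\,Y\le s]=0,\qquad \E[\psi(V-p(s))\mid S_1=s,\,Y=s]=0 .
\]
Both are continuous and strictly increasing, with $w\le p$ and $w(0)=p(0)=0$. The gap $p-w$ measures the winner's curse.

At a reserve $\gamma\in(0,1]$ the bidders play the standard symmetric equilibrium \cite{mw,mr}, which we verify in Appendix~\ref{app:structure}. A bidder enters if $w(s)\ge\gamma$. She then bids $\beta_\gamma(s)$, where $\beta_\gamma(w^{-1}(\gamma))=\gamma$ and
\begin{equation}\label{eq:ode}
\beta_\gamma'(s)=\rho(s\mid s)\,R(s,\beta_\gamma(s)),\qquad
R(s,b)=\frac{\E[\psi(V-b)\mid S_1=s,\,Y=s]}{\E[\psi'(V-b)\mid S_1=s,\,Y\le s]} .
\end{equation}

This is a threshold problem in the sense of \cite{zhang}. The latent value is $v=w(\max_iS_i)$, with CDF $F$, and the reward function is $g(\gamma,v)=\beta_\gamma(w^{-1}(v))$. A query at $\gamma$ returns the \emph{price} $g(\gamma,v)\mathbf 1_{v\ge\gamma}$ for a fresh $v\sim F$. Let $U(\gamma)$ be its mean and let $U^*=\sup_\gamma U(\gamma)$.

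\begin{definition}[query complexity]
For a class $\mathcal C$ of markets, $\QC_{\mathcal C}(\eps,\delta)$ is the least $m$ such that some adaptive algorithm with $m$ queries finds, in every market of $\mathcal C$, a reserve $\hat\gamma$ with $U(\hat\gamma)\ge U^*-\eps$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[curse of size $\Delta$]
For $\Delta\in[0,1]$, the class $\cM_\Delta$ consists of the risk-neutral markets in $\cM$ with $\Delta w/\kappa\le p-w\le\Delta w$ and
\begin{equation}\label{eq:growth}
(v'/v)^{1/\kappa}\le F(v')/F(v)\le(v'/v)^{\kappa}\qquad\text{for }0<v\le v'\le w(1).
\end{equation}
\end{definition}

\begin{example}[private values]
If $V$ depends only on $S_1$, then $w=p$. With uniform signals, $V$ can be any continuous, strictly increasing quantile function starting at $0$. In particular, $\cM$ puts no bound on the density of values.
\end{example}

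\begin{example}[a common component]
Take $n\le\kappa$ risk-neutral bidders with independent uniform signals, and let $V=(1-\alpha)S_1+\frac\alpha n\sum_iS_i$. This market lies in $\cM_\Delta$ for $\Delta=\Theta(\alpha/n)$.
\end{example}

\section{Structural result: how prices at different reserves are linked}
The \emph{rank} $u=F(v)$ is uniform on $[0,1]$. If $F(\gamma)<1$, write
\[
Q_\gamma(u)=g(\gamma,F^{-1}(u)),\qquad u\in[F(\gamma),1],
\]
for the price at rank $u$. This function is continuously differentiable and strictly increasing, with $Q_\gamma(F(\gamma))=\gamma$. Let $\pi(u)=p(w^{-1}(F^{-1}(u)))$ be the pivotal value at rank $u$. It is increasing, and $\pi\ge F^{-1}$.

For reserves $a<c<e$ and $\lambda\in[0,1]$, define the interpolation error
\[
D_\lambda(u)=(1-\lambda)Q_a(u)+\lambda Q_e(u)-Q_c(u),\qquad u\in[F(e),1].
\]
The next lemma collects what our algorithms use about equilibrium bids. It is proved in Appendix~\ref{app:structure}.

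\begin{lemma}\label{lem:structure}
There is $K=K(\kappa)\ge1$ such that the following hold in every market of $\cM$, for all reserves at which $F<1$.
\begin{enumerate}
\item[(a)] $g(\gamma,v)\le v$, and $0\le Q_e(u)-Q_a(u)\le e-a$ for $a<e$ and $u\ge F(e)$.
\item[(b)] $|D_\lambda(u)|\le K(e-a)^2+\frac Ku|D_\lambda(1)|$. For risk-neutral bidders the first term can be dropped, and $|D_\lambda|$ is nonincreasing.
\item[(c)] $Q_c'(u)\le K(\pi(u)-c)/u$ for $u\ge F(c)$. If also $u\le3F(c)$, then $Q_c'(u)\ge(\pi(u)-c)/(Ku)$.
\end{enumerate}
\end{lemma}

Part (b) says that a weight $\lambda$ which fits the top prices nearly fits every other rank. Part (c) converts errors in price into errors in rank. Part (a) lets us work on the grid $\Gamma_L=\{i2^{-L}:1\le i\le2^L\}$.

\begin{corollary}\label{cor:grid}
$\max_{\gamma\in\Gamma_L}U(\gamma)\ge U^*-2^{-L}$.
\end{corollary}
\begin{proof}
By (a), rounding a reserve $\gamma\ge2^{-L}$ down to the grid loses at most $2^{-L}$. Raising a smaller reserve to $2^{-L}$ loses only sales at prices below $2^{-L}$, and lowers no other price.
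\end{proof}

\section{Tight Query Complexity for First-Price Auctions}
\subsection{General markets}
\begin{theorem}\label{thm:upper}
$\QC_{\cM}(\eps,\delta)\le\tilde O(\eps^{-5/2})$.
\end{theorem}

\paragraph{High-level ideas}
Suppose that we know $F$ at $a$ and $e$ and want it at a point $c$ between them. Pick a rank $u$ slightly above $F(e)$, where $Q_c$ has slope about $h$. On average, the mass between $F(c)$ and $u$ is then about $h$.

We read off the prices of rank $u$ at $a$ and $e$, and interpolate to get the price of rank $u$ at $c$. The weight comes from the top prices, which are needed to accuracy $\eps h$. This takes $1/(\eps h)$ queries. Then $F(c)$ equals $u$ minus the probability of a sale below the interpolated price. That event has probability about $h$, so estimating it takes $h/\eps^2$ queries. At $h=\sqrt\eps$ both costs are $\eps^{-3/2}$.

We apply this step along a binary tree. Since it takes convex combinations, errors add up along a branch and are never multiplied.

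\medskip
For Section~\ref{sec:online} we need a stronger statement, which controls where the queries are made.

\begin{lemma}\label{lem:uniform}
Let $L\ge1$, $\Gamma\subseteq\Gamma_L$ and $2^{-L}\le\eps\le1$. With probability $1-\delta$, one can estimate $U$ within $\eps$ at every point of $\Gamma$. Up to a factor $O(L^{O(1)}\log(2/\delta))$, this takes
\begin{enumerate}
\item[(i)] on $\cM$: $\eps^{-5/2}+2^L\eps^{-3/2}$ queries in $\Gamma$, and $\eps^{-3/2}$ other queries;
\item[(ii)] on $\cM_\Delta$: $\eps^{-2}+2^L/(\eps\Delta)$ queries, all in $\Gamma$;
\item[(iii)] on $\cM_\Delta$, alternatively: $\eps^{-2}+2^L(\eps^{-1}+\Delta\eps^{-2})$ queries, all in $\Gamma$.
\end{enumerate}
\end{lemma}

To deduce Theorem~\ref{thm:upper}, take the least $L$ with $2^{-L}\le\eps/3$. Apply (i) to $\Gamma_L$ with accuracy $\eps/3$, output the reserve with the largest estimate, and use Corollary~\ref{cor:grid}. We prove (i) here, and (ii) and (iii) in the next subsection.

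\paragraph{Parameters and batches}
For a large constant $C_0$, set
\[
A=22K^3,\qquad \eta=\frac{\eps}{C_0L^2},\qquad \nu=10A(L+1)\eta .
\]
Taking $C_0\ge400A^2$ ensures $\nu\le\sqrt\eta$.

For $\mu\ge\eta\ge\zeta>0$, a \emph{$(\mu,\zeta)$-batch} consists of $m=\Theta\big((\mu/\eta^2+1/\zeta)\log\frac{2^L}{\eta\delta}\big)$ queries at one reserve. It is \emph{good} if its unobserved ranks satisfy two conditions:
\begin{itemize}
\item for every interval of length at most $2\mu$ in $[0,1]$, the fraction of ranks in the interval differs from its length by less than $\eta$;
\item the largest rank is at least $1-\zeta$.
\end{itemize}
We draw $O(2^L)$ batches. By Lemma~\ref{lem:batch}, all are good with probability $1-\delta/2$. If a quantity is undefined or the query budget is exceeded, the algorithm stops with arbitrary estimates. The analysis shows that this happens only after a sampling failure.

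For a batch at $r$, let $\hat y_r$ be the largest price and let $\hat P_r(b)$ be the fraction of prices in $(0,b]$. Let $\hat q_r(t)$ be the $\lceil mt\rceil$-th smallest positive price.

\paragraph{The interpolation step}
We are given $a<c<e$ and estimates $\hat F,\hat U$ at $a$ and $e$. The step has parameters $u,\sigma,\zeta$ with
\[
\sigma\ge\nu,\qquad u\ge F(e)+\sigma,\qquad 0<\zeta\le\eta .
\]
Put $\mu=u-\hat F(a)+\sigma$ and draw a fresh $(\mu,\zeta)$-batch at each of $a,c,e$. Define
\[
b(z,\lambda)=(1-\lambda)\,\hat q_a(z-\hat F(a))+\lambda\,\hat q_e(z-\hat F(e)),\qquad
\phi(z,\lambda)=z-\hat P_c(b(z,\lambda)).
\]
\begin{enumerate}
\item If $u\ge1-\sigma$, let $\hat F(c)$ and $\hat U(c)$ be the no-sale frequency and the average price at $c$, and stop.
\item Let $\hat\lambda\in[0,1]$ minimize $|(1-\lambda)\hat y_a+\lambda\hat y_e-\hat y_c|$.
\item If $u\le2\mu$, let $\hat F(c)$ be the no-sale frequency at $c$. Otherwise we are in the \emph{matching case}, and we set $\hat F(c)=\phi(u,\hat\lambda)$.
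\item With $\hat B_r=\int_0^{u-\hat F(r)}\hat q_r(t)\,dt$, set
$\hat U(c)=\hat B_c+(1-\hat\lambda)(\hat U(a)-\hat B_a)+\hat\lambda(\hat U(e)-\hat B_e)$.
\end{enumerate}

To analyze the step, assume that its batches are good. Assume also that $\hat F$ has error at most $\xi$ at $a$ and $e$, where $\xi+A\eta\le\nu/10$. Then
\begin{equation}\label{eq:mu}
\mu\ge u-F(a)+0.9\sigma\ge\sigma,\qquad\text{so}\qquad u+\sigma-F(a)\le2\mu .
\end{equation}

Suppose $u<1-\sigma$. Let $r\in\{a,c,e\}$ satisfy $|\hat F(r)-F(r)|\le\nu/10$, and let $0<t\le u-\hat F(r)$. Then $t+\eta\le2\mu$ and $F(r)+t+\eta<1$. Applying goodness to the intervals $[F(r),F(r)+t\pm\eta]$ gives
\begin{equation}\label{eq:quantile}
\hat q_r(t)=Q_r(z_r)\quad\text{for some }z_r\ge F(r)\text{ with }|z_r-F(r)-t|\le\eta .
\end{equation}
The function $(1-\lambda)Q_a+\lambda Q_e$ is continuous and increasing. So for every $z\in[F(e)+\nu,u]$ and $\lambda\in[0,1]$,
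\begin{equation}\label{eq:convex}
b(z,\lambda)=Q_c(z')+D_\lambda(z')\quad\text{for some }z'\text{ with }|z'-z|\le\xi+\eta .
\end{equation}

In the matching case, \eqref{eq:mu} gives $F(a)>u/2$ and $\sigma<u/2$. Hence the interval $J=[u-\sigma,u+\sigma]$ satisfies
\begin{equation}\label{eq:J}
J\subseteq[u/2,\,3u/2],\qquad J\subseteq[F(e),\,\min\{1,3F(c)\}].
\end{equation}

\begin{lemma}\label{lem:match}
In the matching case, let $\lambda\in[0,1]$ and
\[
d=\frac{2Ku}{\pi(u-\sigma)-c}\,\max_J|D_\lambda| .
\]
If $d\le\sigma/2$, then $|\phi(u,\lambda)-F(c)|\le\xi+2\eta+d$.
\end{lemma}
\begin{proof}
By \eqref{eq:J} and Lemma~\ref{lem:structure}(c), $Q_c'\ge(\pi(u-\sigma)-c)/(2Ku)>0$ on $J$. So \eqref{eq:convex} gives $b(u,\lambda)=Q_c(z'')$ for some $z''\in J$ with $|z''-u|\le\xi+\eta+d$. Now $\hat P_c(b(u,\lambda))$ is the fraction of ranks in $[F(c),z'']$. By \eqref{eq:mu} and goodness, it is within $\eta$ of $z''-F(c)$.
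\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\hat U$ has error at most $\omega$ at $a$ and $e$. If $u<1-\sigma$, suppose also that
\begin{enumerate}
\item[(H1)] the bidders are risk neutral, or $(e-a)^2\le\zeta$;
\item[(H2)] $\pi(u-\sigma)-c\ge\zeta/\eta$.
\end{enumerate}
Then $|\hat F(c)-F(c)|\le\xi+A\eta$ and $|\hat U(c)-U(c)|\le\omega+\nu+5K^2\eta\ln(1/\eta)$. The second bound needs only (H1) and the first bound.
\end{lemma}
\begin{proof}
If $u\ge1-\sigma$, then $1-F(c)\le2\mu$ by \eqref{eq:mu}. For every $b\ge0$, the ranks with price above $b$ form an interval of length at most $2\mu$. So both estimates have error at most $\eta$.

Now let $u<1-\sigma$. We have $1-\zeta>F(e)$, and $Q_r'\le2K$ on $[1-\zeta,1]$. Hence $Q_r(1)-2K\zeta\le\hat y_r\le Q_r(1)$ for $r=a,c,e$. By Lemma~\ref{lem:structure}(a), some $\lambda^*\in[0,1]$ has $D_{\lambda^*}(1)=0$. It follows that $|D_{\hat\lambda}(1)|\le4K\zeta$. By (H1) and Lemma~\ref{lem:structure}(b),
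\begin{equation}\label{eq:D}
|D_{\hat\lambda}(z)|\le5K^2\zeta/z\qquad\text{for }z\in[F(e),1].
\end{equation}

If $u\le2\mu$, then $F(c)\le2\mu$, so $\hat F(c)$ has error at most $\eta$. In the matching case, \eqref{eq:J}, \eqref{eq:D} and (H2) give $d\le20K^3\eta\le\sigma/2$. Lemma~\ref{lem:match} then proves the first bound.

For the second, let $B_r=\int_{F(r)}^uQ_r$. Since $U(r)-B_r=\int_u^1Q_r$,
\[
U(c)=B_c+(1-\hat\lambda)(U(a)-B_a)+\hat\lambda(U(e)-B_e)-\int_u^1D_{\hat\lambda}.
\]
Shifting a monotone $[0,1]$-valued function by $\eta$ changes its integral over an interval by at most $\eta$. So \eqref{eq:quantile} gives $|\hat B_r-B_r|\le\eta+\nu/10\le\nu/2$. Finally, \eqref{eq:D} and $\zeta\le\eta\le u$ bound the last integral by $5K^2\eta\ln(1/\eta)$ in absolute value.
\end{proof}

\paragraph{The tree}
The intervals of level $j$ are $I=(i2^{-j},(i+1)2^{-j}]$ for $0\le i<2^j$. If $I$ meets $\Gamma$, its \emph{anchors} are $a=\min(\Gamma\cap I)$ and $e=\max(\Gamma\cap I)$.

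Estimate $F$ and $U$ at the anchors of $(0,1]$ directly, using $(1,\eta)$-batches. Then process the levels $j=0,\dots,L-1$ in order. The two halves of an interval $I$ have at most two anchors $c\notin\{a,e\}$. Run the step on $(a,c,e)$ for each of them. In this way every point of $\Gamma$ is estimated exactly once.

Suppose that the conclusion of Lemma~\ref{lem:step} holds at every step. By induction, $\hat F$ has error at most $(j+1)A\eta$ at the anchors of level $j$, so the condition $\xi+A\eta\le\nu/10$ is always met. The final error of $\hat U$ is at most
\[
\eta+L\big(\nu+5K^2\eta\ln(1/\eta)\big)=O(\eps\log C_0/C_0)\le\eps ,
\]
where we used $\eps\ge2^{-L}$ and took $C_0$ large. It remains to choose $u,\sigma,\zeta$ and count the queries. In these counts we omit the factor allowed in Lemma~\ref{lem:uniform}.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}(i)]
First estimate $F$ within $\sqrt\eta$ at every multiple of $\sqrt\eta$ in $(0,1]$. By Hoeffding's inequality this takes $\eta^{-3/2}$ queries and fails with probability at most $\delta/2$. These are the only queries outside $\Gamma$. Recall that $F=1$ beyond $1$. Rounding the argument up and adding $\sqrt\eta$ gives a function $\bar F$ with
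\[
F(t)\le\bar F(t)\le F(t+\sqrt\eta)+2\sqrt\eta\qquad\text{for all }t>0 .
\]
At level $j$, take
\[
h=\min\{1,\max\{\sqrt\eta,\,4^{-j}/\eta\}\},\qquad \sigma=\nu,\qquad u=\bar F(e+h)+\nu,\qquad \zeta=\eta h .
\]
If $u<1-\sigma$, then $F(e+h)\le u-\sigma<1$. This forces $h<1$, so $(e-a)^2\le4^{-j}\le\zeta$, which is (H1). It also gives $\pi(u-\sigma)\ge e+h$, which implies (H2).

We have $\mu\le F(e+2h)-F(a)+5h$ and $1/\zeta\le h/\eta^2$. Each point lies in at most $2+2^{j+1}h$ of the intervals $(a,e+2h]$ of level $j$. So this level costs $\eta^{-2}(1+2^jh)$ queries. Since
\[
2^jh\le2^L\sqrt\eta+\min\{2^j,2^{-j}/\eta\}\le2^L\sqrt\eta+\eta^{-1/2},
\]
the total is $\eta^{-5/2}+2^L\eta^{-3/2}$.
\end{proof}

\subsection{Risk-neutral markets with a curse of given size}
\begin{theorem}\label{thm:tent}
For all $\Delta\in[0,1]$,
\[
\QC_{\cM_\Delta}(\eps,\delta)\le\tilde O\Big(\frac1{\eps^2}+\min\Big\{\frac{\Delta}{\eps^3},\frac1{\Delta\eps^2}\Big\}\Big).
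\]
\end{theorem}
This follows from parts (ii) and (iii) of Lemma~\ref{lem:uniform}, just as Theorem~\ref{thm:upper} follows from part (i).

\paragraph{High-level ideas}
With a large curse, $Q_c$ is steep from the start, so we can match ranks just above $F(e)$. With a small curse, $Q_c$ starts almost flat. A wrong weight $\lambda$ then displaces a rank in the flat part much more than a rank further up. We can therefore find $\lambda$ by requiring the estimates from two ranks to agree.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}(ii)]
Take $\sigma=\nu$, $u=\hat F(e)+2\nu$ and $\zeta=\eta\Delta c/\kappa$. Risk neutrality gives (H1). For (H2), note that $\pi(u-\sigma)\ge\pi(F(c))\ge c+\Delta c/\kappa$.

Since $\mu\le F(e)-F(a)+4\nu$, the values of $\mu$ at level $j$ sum to $O(1+2^j\nu)$. The values of $1/\zeta$ over all steps sum to at most $\frac{\kappa}{\eta\Delta}\sum_{c\in\Gamma_L}1/c=O(L2^L/(\eta\Delta))$. The bound follows.
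\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}(iii)]
Let $\Lambda=C_1\nu/\eta=O(L)$ for a large constant $C_1$, and take
\[
\sigma=\kappa(e-a)/e+\Delta+\nu,\qquad u=\hat F(e)+\Lambda\sigma,\qquad\zeta=\eta .
\]
By \eqref{eq:growth}, $F(e)-F(a)\le1-(a/e)^\kappa\le\sigma$. So $\mu=O(L\sigma)$. The intervals $[a,e]$ of one level are disjoint, so the numbers $(e-a)/e\le\ln(e/a)$ sum to at most $L$. Hence the values of $\sigma$ at level $j$ sum to $O(L+2^j(\Delta+\nu))$. This gives the query bound.

We change only the choice of $\hat F(c)$ in the matching case. Put $z_1=\hat F(e)+2\nu$, choose any $\lambda\in[0,1]$ with
\begin{equation}\label{eq:two}
0<\hat P_c(b(z_1,\lambda))\le4\sigma,\qquad |\phi(z_1,\lambda)-\phi(u,\lambda)|\le\nu,
\end{equation}
and set $\hat F(c)=\phi(u,\lambda)$. The revenue estimate still uses $\hat\lambda$. Since (H1) holds, it suffices by Lemma~\ref{lem:step} to show that this $\hat F(c)$ has error at most $\xi+A\eta$.

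\emph{A valid $\lambda$ exists.} By Lemma~\ref{lem:structure}(a) and (b), $D_{\lambda^*}\equiv0$ for some $\lambda^*\in[0,1]$. By \eqref{eq:convex} and goodness, $\phi(z_1,\lambda^*)$ and $\phi(u,\lambda^*)$ are both within $\xi+2\eta\le\nu/10$ of $F(c)$. Also $1.9\nu\le z_1-F(c)\le\sigma+2.1\nu$. So $\lambda^*$ satisfies \eqref{eq:two}.

\emph{Every valid $\lambda$ is accurate.} Let $E_1=|\phi(z_1,\lambda)-F(c)|$ and $E_2=|\phi(u,\lambda)-F(c)|$. Let $J_0=[F(c),F(c)+5\sigma]$, which lies to the left of $J$.

The first condition in \eqref{eq:two} and goodness give $b(z_1,\lambda)=Q_c(z'')$ for some $z''\in J_0$ with $|z''-z_1|\le E_1+\eta$. Comparing with \eqref{eq:convex}, there is $z'\in J_0$ such that
\[
D_\lambda(z')=Q_c(z'')-Q_c(z'),\qquad |z''-z'|\le\min\{5\sigma,\,E_1+\nu\}.
\]
We have $F(c)\le u\le2F(c)$. So \eqref{eq:growth} gives $F^{-1}(z)-c=\Theta(c(z-F(c))/u)$ for $z\in[F(c),u]$. Moreover $F^{-1}\le\pi\le(1+\Delta)F^{-1}$ and $\Delta\le\sigma$. With Lemma~\ref{lem:structure}(c), this yields
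\[
\max_{J_0}Q_c'=O(c\sigma/u^2),\qquad \pi(u-\sigma)-c=\Omega(\Lambda c\sigma/u).
\]
Since $|D_\lambda|$ is nonincreasing, $\max_J|D_\lambda|\le|D_\lambda(z')|$. For large $C_1$, the quantity $d$ of Lemma~\ref{lem:match} therefore satisfies
\[
d\le O(1/\Lambda)\,|z''-z'|\le\frac\eta\nu\min\{5\sigma,\,E_1+\nu\}.
\]
In particular $d\le\sigma/2$. Lemma~\ref{lem:match} and $E_1\le E_2+\nu$ now give $E_2\le\xi+2\eta+\frac\eta\nu(E_2+2\nu)$. This implies $E_2\le\nu$, and hence $E_2\le\xi+5\eta$.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
If $\eps\le10^{-5}$ and $54\eps\le\Delta\le1/10$, then
\[
\QC_{\cM_\Delta}(\eps,1/3)\ge\Omega\Big(\min\Big\{\frac{\Delta}{\eps^3},\frac1{\Delta\eps^2}\Big\}\Big).
\]
This holds even for two risk-neutral bidders with independent uniform signals.
\end{theorem}

\paragraph{High-level ideas}
We start with a market whose revenue curve has a plateau. We raise the entry value $w$ by $\Theta(\eps)$ on a window of width $\Theta(\eps)$, and keep the pivotal value $p$ fixed. Equation~\eqref{eq:ode} does not change, so reserves outside the window reveal nothing. Inside the window, the top of the price distribution reveals $O(\eps\Delta)$ in squared Hellinger distance, and the rest reveals $O(\eps^2/\Delta)$. These are the two sources of information that the algorithms use.

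\begin{proof}
For two risk-neutral bidders with independent uniform signals, $w(s)=\frac1s\int_0^sV(s,t)\,dt$ and $p(s)=V(s,s)$. At the reserve $\gamma=w(t)$, the solution of \eqref{eq:ode} and the revenue are
\begin{equation}\label{eq:explicit}
s\beta_\gamma(s)=t\gamma+\int_t^sp,\qquad \Rev(t)=2t(1-t)w(t)+2\int_t^1(1-s)p(s)\,ds .
\end{equation}

\emph{The base market.} Let $\theta=\Delta/2$ and
\[
w_0(s)=\frac1{6(1-s)}-\frac\theta2(1-s)\qquad\text{for }s\in[\tfrac13,\tfrac12].
\]
Extend $w_0$ continuously so that it is proportional to $s$ on $[0,\frac13]$ and on $[\frac12,1]$. Then $0.6s\le w_0(s)\le0.75s$, and the slopes of $w_0$ lie in $[\frac38,\frac34]$.

The value function $V_0(s,t)=w_0(s)+\theta(2t-s)$ has entry value $w_0$ and pivotal value $p(s)=w_0(s)+\theta s$. By \eqref{eq:explicit},
\[
\Rev_0'(t)=2t\big[((1-t)w_0(t))'-\theta(1-t)\big].
\]
This is positive on $(0,\frac13)$, zero on $(\frac13,\frac12)$ and negative on $(\frac12,1)$. So every $t\in[\frac13,\frac12]$ is optimal.

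\emph{The perturbed markets.} Let $N=\lfloor1/(864\eps)\rfloor\ge12$. For $1\le i\le N$, put $s_i=\frac13+72(2i-1)\eps$ and
\[
\chi_i(s)=\tfrac1{16}(72\eps-|s-s_i|)^+,\qquad V_i(s,t)=V_0(s,t)+2\chi_i(s)(1-t/s)^+ .
\]
Market $i$ has entry value $w_i=w_0+\chi_i$ and the same pivotal value $p$.

Since $\Delta\ge54\eps$, we have $\chi_i(s)\le\theta s/2$. So $V_i$ has slope at least $\theta$ in $t$, and at least $\frac38-\theta-\frac18>0$ in $s$. It takes values in $[0,1]$. Also $\Delta w_i/4\le p-w_i\le\Delta w_i$. From $F(w_i(s))=s^2$ we get $vF'(v)/F(v)=2w_i/(sw_i')\in[1,5]$, which implies \eqref{eq:growth}. Thus all these markets lie in $\cM_\Delta$.

Let $I_i$ be the image of $(s_i-72\eps,s_i+72\eps)$ under $w_0$. These intervals are disjoint. At any reserve outside $I_i$, markets $0$ and $i$ have the same price distribution. By \eqref{eq:explicit},
\[
\Rev_i(s_i)-\Rev_0(s_i)=2s_i(1-s_i)\cdot4.5\eps\ge2\eps .
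\]
So every $\eps$-optimal reserve of market $i$ lies in $I_i$. The following bound is proved in Appendix~\ref{app:hellinger}.

\begin{lemma}\label{lem:hellinger}
At every reserve in $I_i$, the price distributions of markets $0$ and $i$ have squared Hellinger distance at most $\alpha$, where $\alpha=O(\eps\Delta+\eps^2/\Delta)$.
\end{lemma}

Take an algorithm that makes $m$ queries and succeeds with probability $2/3$. Let $m_i$ be its number of queries in $I_i$. Lemma~\ref{lem:change} gives
\[
\tfrac23\le{\Pr}_i[\hat\gamma\in I_i]\le{\Pr}_0[\hat\gamma\in I_i]+32\alpha\,\E_0[m_i]+\tfrac14 .
\]
Averaging over $i$ yields $\frac23\le\frac1{12}+32\alpha m/N+\frac14$. Hence $m\ge N/(96\alpha)$, as claimed.
\end{proof}

Taking $\Delta=\sqrt\eps$ and using Theorem~\ref{thm:upper} gives our main result.
\begin{corollary}
$\QC_{\cM}(\eps,1/3)=\tilde\Theta(\eps^{-5/2})$.
\end{corollary}

\section{Online learning}\label{sec:online}
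The seller now runs $T$ auctions in one unknown market, with reserves $\gamma_1,\dots,\gamma_T$. Her regret is $TU^*-\E\sum_tU(\gamma_t)$. Let $\Reg_T(\mathcal C)$ be the minimax regret over a class $\mathcal C$.

\begin{theorem}
$\Reg_T(\cM)=\tilde\Theta(T^{3/5})$. For every $\Delta\in[0,1]$,
\[
\Reg_T(\cM_\Delta)\le\tilde O\Big(\sqrt T+\min\big\{\Delta^{1/3}T^{2/3},\sqrt{T/\Delta}\big\}\Big),
\]
and this is tight up to logarithmic factors when $T^{-1/2}\le\Delta\le1/10$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Start with the candidate set $\Gamma_L$. In phase $k=1,\dots,L$, apply Lemma~\ref{lem:uniform} to the candidates with $\eps=2^{-k}$ and $\delta=1/(TL)$. Discard those whose estimate is more than $2\cdot2^{-k}$ below the largest. After phase $L$, play any remaining candidate. Stop when $T$ rounds have passed.

Failures contribute at most $1$ to the regret. If no phase fails, the best grid point is never discarded. By Corollary~\ref{cor:grid}, each candidate of phase $k$ is then $9\cdot2^{-k}$-optimal, and each final candidate is $5\cdot2^{-L}$-optimal. Charge regret $1$ to every query outside the candidate set. Summing over phases, the three parts of Lemma~\ref{lem:uniform} give regret $\tilde O(\cdot)$ of
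\[
2^{3L/2}+T2^{-L},\qquad 2^L/\Delta+T2^{-L},\qquad 2^L+\Delta4^L+T2^{-L},
\]
respectively. Choose $2^L$ of order $T^{2/5}$, $\sqrt{T\Delta}$ and $\min\{\sqrt T,(T/\Delta)^{1/3}\}$. (The bound $\sqrt{T/\Delta}$ is trivial if $T\Delta<1$.)

\emph{Lower bounds.} Let $T^{-1/2}\le\Delta\le1/10$ and $\eps=c_0\min\{(\Delta/T)^{1/3},(T\Delta)^{-1/2}\}$. For a small constant $c_0$, Theorem~\ref{thm:lower} applies and gives $\QC_{\cM_\Delta}(\eps,1/3)>T$. Suppose that some algorithm has regret at most $\eps T/3$ on $\cM_\Delta$. By Markov's inequality, the reserve of a uniformly random round is then $\eps$-optimal with probability at least $2/3$. This is a contradiction. For $\cM$, take $\Delta=T^{-1/5}$.
\end{proof}

\appendix
\section{Basic tools}
\subsection{Affiliation}
\begin{fact}[{\cite[Theorems 2 and 5, Lemma 1]{mw}}]\label{fact}
Let $H(S)$ be bounded, nondecreasing and symmetric in $S_2,\dots,S_n$. Then $\E[H\mid S_1=s,Y=y]$ and $\E[H\mid S_1=s,Y\le y]$ are nondecreasing in $s$ and $y$. Moreover, $\rho(y\mid s)$ is nondecreasing in $s$.
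\end{fact}

\subsection{Concentration}
\begin{lemma}\label{lem:batch}
A batch of $m$ queries with parameters $\mu\ge\eta$ and $\zeta$ fails to be good with probability at most $O(\eta^{-2})\exp(-\Omega(m\eta^2/\mu))+\exp(-m\zeta)$.
\end{lemma}
\begin{proof}
Consider the $O(\eta^{-2})$ intervals of length at most $3\mu$ whose endpoints lie on a grid of mesh $\eta/8$. By Bernstein's inequality, each has empirical error above $\eta/2$ with probability at most $2\exp(-\Omega(m\eta^2/\mu))$. Any interval of length at most $2\mu$ lies between two such intervals (the inner one possibly empty) whose lengths differ from its own by at most $\eta/4$. Finally, all ranks lie below $1-\zeta$ with probability $(1-\zeta)^m$.
\end{proof}

\subsection{Distinguishing two markets}
The \emph{affinity} of two distributions is $\int\sqrt{dP\,dP'}$. Their squared Hellinger distance is one minus the affinity. We use a standard stopping argument.

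\begin{lemma}\label{lem:change}
Suppose that the price distributions of markets $0$ and $1$ coincide at reserves outside $I$, and have squared Hellinger distance at most $\alpha$ at reserves in $I$. Let $m_I$ be the number of queries that an algorithm makes in $I$. Then every event $E$ determined by its run satisfies $\Pr_1[E]\le\Pr_0[E]+32\alpha\,\E_0[m_I]+1/4$.
\end{lemma}
\begin{proof}
Fix the internal randomness and let $k=\lfloor1/(32\alpha)\rfloor$. Halt the algorithm just before its $(k+1)$-st query in $I$. By backward induction over rounds, the two truncated transcripts have affinity at least $(1-\alpha)^k\ge31/32$. So their total variation distance is at most $\sqrt{1-(31/32)^2}\le1/4$. The event $E\cup\{m_I>k\}$ is determined by the truncated transcript. By Markov's inequality, $\Pr_0[m_I>k]\le32\alpha\,\E_0[m_I]$.
\end{proof}

\section{Missing Proofs}
\subsection{The equilibrium and the proof of Lemma~\ref{lem:structure}}\label{app:structure}
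\paragraph{The equilibrium}
Fact~\ref{fact} and the strict monotonicity of $V$ in $S_1$ show that $w\le p$ and that both are strictly increasing. Let $0<\gamma<w(1)$ and $s_\gamma=w^{-1}(\gamma)>0$.

On $[s_\gamma,1]$ the right side of \eqref{eq:ode} is continuous and Lipschitz in $b$, and it has the sign of $p(s)-b$. Since $\gamma\le p(s_\gamma)$ and $p$ is increasing, the equation has a unique solution, and $\gamma\le\beta_\gamma\le p$. This solution is strictly increasing, since on an interval where it was constant it would equal $p$.

Let $\Pi(s,z)$ be the payoff of a bidder with signal $s$ who bids $\beta_\gamma(z)$, where $z\ge s_\gamma$. Then $\partial_z\Pi$ has the sign of
\[
\rho(z\mid s)\,\E[\psi(V-\beta_\gamma(z))\mid S_1=s,Y=z]-\beta_\gamma'(z)\,\E[\psi'(V-\beta_\gamma(z))\mid S_1=s,Y\le z].
\]
At $s=z$ this vanishes and the first expectation is nonnegative. By Fact~\ref{fact} and the concavity of $\psi$, it is nonnegative for $s>z$ and nonpositive for $s<z$. So $z=\max\{s,s_\gamma\}$ is optimal. Moreover, $\Pi(s,s_\gamma)$ has the sign of $s-s_\gamma$, and bidding above $\beta_\gamma(1)$ is worse than bidding $\beta_\gamma(1)$. Hence the strategy is an equilibrium. Entrants have $\Pi(s,s)\ge0$, which means
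\begin{equation}\label{eq:ir}
\beta_\gamma(s)\le w(s).
\end{equation}

\paragraph{Bounds on the coefficients}
Let $M(s)=\Pr[\max_iS_i\le s]$, so that a winner with signal $s$ has rank $u=M(s)$. Write $\rho(s)=\rho(s\mid s)$. The assumption on $f$ implies that both $sM'(s)/(nM(s))$ and $s\rho(s)/(n-1)$ lie in $[1/\kappa,\kappa]$. Hence
\begin{equation}\label{eq:rho}
\frac1{2\kappa^2}\le\frac{\rho M}{M'}\le\kappa^2 .
\end{equation}
Fact~\ref{fact} gives $\rho(t)\le\rho(t\mid1)$. Therefore
\begin{equation}\label{eq:pass}
\exp\Big(-\int_s^1\rho\Big)\ge\Pr[Y\le s\mid S_1=1]\ge\kappa^{-2}\Pr[Y\le s]\ge\kappa^{-2}M(s).
\end{equation}

Let $X$ and $W$ be the numerator and denominator of $R$, so that $-R_b=-X_b/W+RW_b/W$. Both $-X_b$ and $W$ lie in $[1/\kappa,\kappa]$, and $0\le W_b\le\kappa$. Since $\psi'(V-b)$ is nonincreasing in the signals, Fact~\ref{fact} gives $-X_b\le W$. Thus for $0\le b\le p(s)$,
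\begin{equation}\label{eq:R}
\kappa^{-2}\le-R_b\le1+\kappa^2R,\qquad \kappa^{-2}(p-b)\le R\le\kappa^2(p-b),\qquad |R_{bb}|=O(1).
\end{equation}
The last bound uses the assumptions on $\psi''$ and $\psi'''$.

\paragraph{Part (a)}
The first claim is \eqref{eq:ir}. Let $G=\beta_e-\beta_a$ on $[s_e,1]$. By \eqref{eq:ir}, $a\le\beta_a(s_e)\le e$, so $0\le G(s_e)\le e-a$. We have $G'=-\rho\tau G$, where $\tau(s)$ is the average of $-R_b(s,\cdot)$ between $\beta_a(s)$ and $\beta_e(s)$. By \eqref{eq:R}, $\tau\ge\kappa^{-2}$. So $G$ is either identically zero, or positive and decreasing.

\paragraph{Part (b)}
By (a), $\beta_a\le\beta_c\le\beta_e$ on $[s_e,1]$. If $G\equiv0$, then $D_\lambda\equiv0$, so assume $G>0$.

By \eqref{eq:R}, $\rho\tau\le\rho+\kappa^2\beta_a'$. Integrating and using \eqref{eq:pass} gives $G(s)/G(1)\le\kappa^2\exp(\kappa^2)/M(s)$.

Let $\ell=(\beta_c-\beta_a)/G\in[0,1]$. By the bound on $R_{bb}$,
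\[
|\ell'|=\frac\rho G\,\big|R(s,\beta_c)-(1-\ell)R(s,\beta_a)-\ell R(s,\beta_e)\big|=O(\rho G)=O(-G').
\]
So $|\ell(s)-\ell(1)|=O(e-a)$. Since $D_\lambda(M(s))=(\lambda-\ell(s))G(s)$, we obtain
\[
|D_\lambda(M(s))|\le O((e-a)^2)+|D_\lambda(1)|\,G(s)/G(1),
\]
which is the claim. For risk-neutral bidders $R=p(s)-b$, so $\ell$ is constant and $D_\lambda\circ M$ is a constant multiple of $G$.

\paragraph{Part (c)}
By \eqref{eq:rho} and \eqref{eq:R},
\[
\frac{\pi(u)-Q_c(u)}{2\kappa^4}\le uQ_c'(u)\le\kappa^4\big(\pi(u)-Q_c(u)\big).
\]
The upper bound follows from $Q_c\ge c$. For the lower bound, $zQ_c'(z)\le\kappa^4(\pi(u)-Q_c(z))$ for all $z\in[F(c),u]$. Integrating gives $\pi(u)-Q_c(u)\ge(\pi(u)-c)(F(c)/u)^{\kappa^4}$. If $u\le3F(c)$, the last factor is at least $3^{-\kappa^4}$. \qed

\subsection{Proof of Lemma~\ref{lem:hellinger}}\label{app:hellinger}
Fix $\gamma\in I_i$. Let $t_0=w_0^{-1}(\gamma)$ and $t_1=w_i^{-1}(\gamma)$, and let $\beta_0,\beta_1$ be the two bid functions. Both entry signals lie in $[\frac13,\frac12]$, with $0\le t_0-t_1\le144\eps$. Also $p(t_j)-\gamma=\Theta(\Delta)$ for $j=0,1$, and the slopes of $p$ are $\Theta(1)$.

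By \eqref{eq:explicit}, $p(s)-\beta_j(s)$ lies between $t_j(p(s)-\gamma)$ and $p(s)-\gamma$. Hence
\begin{equation}\label{eq:markup}
s\beta_j'(s)=p(s)-\beta_j(s)=\Theta(\Delta+s-t_j)\qquad\text{for }s\in[t_j,1].
\end{equation}
For $s\ge t_0$, \eqref{eq:explicit} also gives
\[
0\le s\big(\beta_1(s)-\beta_0(s)\big)=\int_{t_1}^{t_0}(p-\gamma)=O(\eps\Delta).
\]
So there is $t\in[t_1,s]$ with $\beta_1(t)=\beta_0(s)=:b$. By \eqref{eq:markup}, the average slope of $\beta_1$ on $[t,s]$ is $\Omega(\Delta+s-t_0)$. Therefore
\begin{equation}\label{eq:shift}
s-t=O\Big(\frac{\eps\Delta}{\Delta+s-t_0}\Big)=O(\eps).
\end{equation}
We bound $\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ in three parts.

\emph{No sale.} The two probabilities are $t_0^2$ and $t_1^2$. They contribute $(t_0-t_1)^2=O(\eps^2)$.

\emph{Prices above $\beta_0(1)$.} These occur only in the perturbed market. By \eqref{eq:shift} with $s=1$, their probability is $1-t^2=O(\eps\Delta)$.

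\emph{Prices in $[\gamma,\beta_0(1)]$.} The two densities at $b$ are $2s^2/(p(s)-b)$ and $2t^2/(p(t)-b)$. By \eqref{eq:markup}, \eqref{eq:shift} and $\eps\le\Delta$, we have $p(t)-b=\Omega(\Delta+s-t_0)$. So the ratio of the densities is
\[
\frac{t^2}{s^2}\Big(1+\frac{p(s)-p(t)}{p(t)-b}\Big)=1+O\Big(\frac{\eps}{\Delta+s-t_0}\Big).
\]
Since $(\sqrt x-1)^2\le(x-1)^2$, these prices contribute at most
\[
\int_{t_0}^1O\Big(\frac{\eps^2}{(\Delta+s-t_0)^2}\Big)\,2s\,ds=O(\eps^2/\Delta).
\]
Adding the three parts proves the lemma. \qed

\end{document}
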